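# Necessary and sufficient conditions for robust stability of singularly perturbed hybrid systems with arbitrary boundary layer dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize robust semi-global practical asymptotic stability of a compact set for singularly perturbed hybrid inclusions with closed, locally bounded data. Robustness refers to perturbations whose size does not depend on the singular parameter. Neither a stable boundary layer nor a dwell time is assumed. First, for two time scales, we prove that this property is equivalent to the existence of two smooth functions that satisfy inequalities free of the parameter. Second, for any number of time scales, we give an explicit threshold below which one value of the time-scale ratios determines, up to a tolerance $\eta$, the stability estimates for all other values. The threshold depends only on $\eta$, the dimensions, and bounds on the states and rates. Finally, for two time scales and $n_2$ fast states, we show that its order $\eta^{n_2+2}$ is optimal in this class of systems.

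## 1 Introduction

Control systems are often built from layers that run at different speeds. The usual analysis freezes the slow states, shows that the fast states settle on a boundary layer manifold, and studies a reduced system on that manifold. Lyapunov functions for the two parts are then combined [15], [17]. If the fast states keep moving, the manifold is replaced by averages or invariant measures [1], [2], [18].

For hybrid systems, one must also decide which jumps the reduced system should have. In [16], [19], [20], it jumps with every admissible value of the fast states, which can be very conservative. Krilašević and Grammatico [9] keep only the jumps from the boundary layer manifold, so that these jumps can drive convergence. In exchange, they need long intervals between almost all slow jumps, and they tune their parameters in a nested order. Later work gives sufficient conditions for stochastic hybrid inclusions [13] and treats two-time-scale simulations [6]. For linear impulsive systems with Hurwitz fast modes, [14] gives dwell-time bounds, while [8] identifies the limiting Lyapunov exponent under a positive dwell time and bounds it otherwise.

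The nonlinear stability theorems above start from a chosen reduced model and give sufficient conditions. Two questions remain. What exactly characterizes stability when jumps may occur during fast transients, and the boundary layer may be multistable, oscillatory or Zeno? And how much time-scale separation is needed when the boundary layer has no convergence rate?

*Contribution*: We answer both questions for compact target sets and for stability that survives small perturbations of the data. To the best of our knowledge, the first two results are new even for differential equations.

- For two time scales, robust semi-global practical asymptotic stability holds if and only if there is a composite Lyapunov function $V+\varepsilon W$, where $V$ and $W$ satisfy conditions that do not involve $\varepsilon$ (Theorem 1). In contrast to the function $V_1+\sqrt\varepsilon V_2$ of [9], the leading term may depend on the fast states.
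- For any number of time scales, all ratios below an explicit threshold produce the same reachable states, up to a prescribed perturbation (Theorem 2). A robust estimate therefore needs to be checked at only one parameter value, and nested tuning of the ratios is unnecessary (Corollaries 1 and 2).
- For two time scales, the exponent in this threshold cannot be improved (Theorem 3).

Several tools come from earlier work. Functions of the form $V+\varepsilon W$ are classical in averaging [3]. Smoothing the value function of an inflated system is standard in converse Lyapunov theory [4], [5] and is close to Krylov's shaking of coefficients [11]. Encoding perturbed solutions as walks on a finite graph follows the symbolic image method [12].

*Notation*: We write $\|\cdot\|$ for the maximum norm, $\mathbb B$ for its closed unit ball, and $\|x\|_{\mathcal A}$ for the corresponding distance to a set $\mathcal A$. The gradient with respect to $x_i$ is $\nabla_i$, and $r_+:=\max\{r,0\}$. Hybrid time, solutions and the class $\mathcal K_\infty$ are as in [7]. Solutions need not be complete, and every one-point arc counts as a solution. Flow and jump maps are empty outside their flow and jump sets.

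**Definition 1 (Inflation).** For a set-valued map $S$ and $\rho\ge0$, let $S^\rho(x):=S(x+\rho\mathbb B)+\rho\mathbb B$. The system $\mathcal H^\rho$ is obtained from $\mathcal H$ by inflating all its flow and jump maps in this way. □

Inflation replaces each graph by its $\rho$-neighborhood, so it also enlarges the flow and jump sets.

## 2 Singular perturbation theory without assumptions on the boundary layer

We first treat two time scales by Lyapunov methods. We then compare solutions directly, for any number of time scales.

### 2.1 Two time scales

Let $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$ and $\varepsilon\in(0,1]$. The system $\mathcal H_\varepsilon$ has flows, slow jumps and fast jumps:

$$
\begin{aligned}
(\dot x_1,\varepsilon\dot x_2)&\in F(x), && x\in C,\\
x^+&\in G_1(x), && x\in D_1,\\
x^+&=(x_1+\varepsilon g_1,\ g_2),\quad g\in G_2(x), && x\in D_2 .
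\end{aligned}\tag{1}
$$

Both models of [9] have this form, with $g_1=0$. A nonzero $g_1$ also covers small-step iterations such as those in [10].

**Assumption 1.** The flow and jump maps have closed graphs and are locally bounded. The set $\mathcal A\subset\mathbb R^n$ is nonempty and compact. □

Each jump of a solution is labeled as slow or fast. If $j_1$ slow and $j_2$ fast jumps have occurred by hybrid time $(t,j)$, the *weighted time* is $s(t,j):=t+j_1+\varepsilon j_2$.

**Definition 2 (Robust SGPAS).** The set $\mathcal A$ is *robustly semi-globally practically asymptotically stable* if there is $\gamma\in\mathcal K_\infty$ with the following property. For all $\Delta>\delta>0$ there are $\rho,T,\varepsilon^*>0$ such that, for every $\varepsilon\in(0,\varepsilon^*]$, each solution $\phi$ of $\mathcal H^\rho_\varepsilon$ with $\|\phi(0,0)\|_{\mathcal A}\le\Delta$ satisfies

$$
\begin{aligned}
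\|\phi(t,j)\|_{\mathcal A}&\le\max\{\gamma(\|\phi(0,0)\|_{\mathcal A}),\delta\} &&\text{on }\operatorname{dom}\phi,\\
\|\phi(t,j)\|_{\mathcal A}&\le\delta &&\text{whenever } s(t,j)\ge T .
\end{aligned}\tag{2}
$$

□

The margin $\rho$ may depend on $\Delta$ and $\delta$, but not on $\varepsilon$.

Given two functions $V$ and $W$, we associate one quantity with each line of (1):

$$
\begin{aligned}
\Lambda_0(x,f)&:=\langle\nabla_1V(x),f_1\rangle+\langle\nabla_2W(x),f_2\rangle,\\
\Lambda_1(x,g)&:=V(g)-V(x),\\
\Lambda_2(x,g)&:=\langle\nabla_1V(x),g_1\rangle+W(x_1,g_2)-W(x).
\end{aligned}
$$

**Definition 3 (Lyapunov pair).** Let $V,W\in C^1(\mathbb R^n)$, where $V$ is nonnegative, radially unbounded, and zero exactly on $\mathcal A$. They form a *Lyapunov pair* if:

- **(P1)** For each compact $K\subset\mathbb R^n\setminus\mathcal A$ there is $\rho>0$ such that, for all $x\in K$, $f\in F^\rho(x)$ and $g\in G_2^\rho(x)$,
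$$\langle\nabla_2V(x),f_2\rangle\le0,\qquad V(x_1,g_2)\le V(x).\tag{3}$$
- **(P2)** For $x\notin\mathcal A$, the functions $\Lambda_0(x,\cdot)$, $\Lambda_1(x,\cdot)$, $\Lambda_2(x,\cdot)$ are negative on $F(x)$, $G_1(x)$, $G_2(x)$, respectively.
- **(P3)** For $x\in\mathcal A$, we have $G_1(x)\subset\mathcal A$, and $(x_1,g_2)\in\mathcal A$ for all $g\in G_2(x)$. □

Condition (P1) says that the perturbed boundary layer cannot increase $V$. The inequalities (3) are trivial for a function of $x_1$ alone, which is the classical choice. The function $W$ accounts for fast transients and for averaging.

**Theorem 1.** Let Assumption 1 hold for the system (1). The following are equivalent:

1. The set $\mathcal A$ is robustly SGPAS.
2. Definition 2 holds with the interval $(0,\varepsilon^*]$ replaced by some sequence of positive values of $\varepsilon$ that tends to zero.
3. A Lyapunov pair exists.

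In that case, $V$ and $W$ can be chosen of class $C^\infty$. □

**Proof.** See Appendix A. ■

**Remark 1.** Without robustness, the first two statements are not equivalent. Let $x_2$ rotate on the unit circle with angular speed $1/\varepsilon$. Once per time unit, multiply a scalar slow state $y$ by twice the second coordinate of $x_2$, and reset $x_2$ to $(1,0)$. After the first jump, the multiplier is $2\sin(1/\varepsilon)$. Stability and instability of $\{y=0\}$ thus alternate infinitely often as $\varepsilon\to0$. □

In the examples, jumps map into $C$, and only the values of $V$ near $C\setminus\mathcal A$ matter. We omit a nonnegative term, zero on $C$ and near $C\setminus\mathcal A$, that makes $V$ radially unbounded and positive off $\mathcal A$.

**Example 1.** Let $x_1=(y,v)$ and $x_2=z$. On $C=\{v\in[0,1],\ |z|\le2\}$, consider

$$\dot y=zy,\qquad \dot v=1,\qquad \varepsilon\dot z=z-z^3,$$

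with the slow jump $(y,v,z)^+=(y,0,-1)$ at $v=1$. The boundary layer is bistable. Any reduced system in $(y,v)$ that always admits both stable equilibria contains $\dot y=y$ and is unstable.

Nevertheless, $\mathcal A=C\cap\{y=0\}$ is robustly SGPAS. Let $\sigma$ be smooth and nondecreasing, equal to $0$ for $z\le-\frac12$ and to $1$ for $z\ge-\frac14$. Put

$$V=y^2\big((1-\sigma(z))e^{v}+\sigma(z)e^{5-3v}\big),\qquad W=\tfrac M4y^2(z^2-1)^2 .$$

Near $C$, the derivative $\partial_zV$ is nonnegative and vanishes outside $-\frac12\le z\le-\frac14$. On that interval $z-z^3<0$, which gives (P1). Next, $\Lambda_0=y^2\big(h(v,z)-M(z-z^3)^2\big)$, where $h$ is continuous and negative at $z\in\{-1,0,1\}$. Hence $\Lambda_0<0$ for large $M$ and $y\ne0$. A jump takes $V$ from at least $ey^2$ to $y^2$, so (P2) and (P3) hold. □

### 2.2 Any number of time scales

Let $x=(x_1,\dots,x_k)\in\mathbb R^n$ with $x_i\in\mathbb R^{n_i}$. Given ratios $\varepsilon=(\varepsilon_2,\dots,\varepsilon_k)\in(0,1]^{k-1}$, define the time constants $\mu_1:=1$ and $\mu_i:=\varepsilon_i\mu_{i-1}$. The system $\mathcal H_\varepsilon$ has flows, and jumps of levels $l=1,\dots,k$:

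$$
(\mu_1\dot x_1,\dots,\mu_k\dot x_k)\in F(x),\qquad
x_i^+=\begin{cases}x_i+\frac{\mu_l}{\mu_i}g_i,& i<l,\\ g_i,& i\ge l,\end{cases}\quad g\in G_l(x).\tag{4}
$$

For $k=2$ this is (1). A jump of level $l$ adds $\mu_l$ to the weighted time. Definition 2 applies with all $\varepsilon_i\in(0,\varepsilon^*]$.

The *rates* are the blocks $f_i$, $i<k$, of a flow vector, and the blocks $g_i$, $i<l$, of a jump of level $l$. A solution with compact domain is *$(R,L)$-bounded* if its rates have norm at most $L$, and $\|x_i\|\le R$ for $i\ge2$ at all hybrid times except possibly the last.

For $\eta\in(0,1]$ and $d_i:=n_i+\dots+n_k$, define

$$
\bar\varepsilon_i:=\frac{\eta^{\,d_i+2}}{80(n+1)k^2(L+1)^2\,\big(3k(R+1)\big)^{d_i}},\qquad
\mathcal E:=\prod_{i=2}^k(0,\bar\varepsilon_i].\tag{5}
$$

The next theorem requires no regularity of the data.

**Theorem 2.** Let $\rho\ge0$ and $\varepsilon,\varepsilon'\in\mathcal E$. For every $(R,L)$-bounded solution $\phi$ of $\mathcal H^\rho_\varepsilon$, there is a solution $\phi'$ of $\mathcal H^{\rho+\eta}_{\varepsilon'}$ with compact domain such that:

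1. $\phi$ and $\phi'$ have the same initial state and the same sequence of states immediately after jumps of level 1.
2. Their final states differ by at most $\eta$.
3. Their total weighted times satisfy $(1-\frac\eta2)(1+s)\le1+s'\le(1+\eta)(1+s)$. □

**Proof.** See Appendix B. ■

**Corollary 1 (One parameter value suffices).** Fix $\gamma,\Delta,\delta,T$, as well as $\rho\ge0$ and $\eta\in(0,1]$. Let $R$ bound $\|x_i\|$, $i\ge2$, and let $L$ bound the rates of the $\rho$-inflated data, on

$$\mathcal X:=\{x:\|x\|_{\mathcal A}\le\max\{\gamma(\Delta),\delta\}+2\}.$$

Consider initial states with $\|x\|_{\mathcal A}\le\Delta$. If (2) holds for $\mathcal H^{\rho+\eta}_{\varepsilon'}$ at one $\varepsilon'\in\mathcal E$, then it holds for $\mathcal H^\rho_\varepsilon$ at every $\varepsilon\in\mathcal E$, with $\eta$ added to both bounds and $T$ replaced by $2T+1$. □

**Proof.** Suppose that a solution of $\mathcal H^\rho_\varepsilon$ violates the enlarged first bound. Truncate it at a violating time such that all earlier states lie in $\mathcal X$. The truncation is $(R,L)$-bounded, so Theorem 2 gives a solution of $\mathcal H^{\rho+\eta}_{\varepsilon'}$ that violates (2), a contradiction.

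Hence the solution stays in $\mathcal X$, and Theorem 2 applies to all its truncations. Since $s\ge2T+1$ implies $s'\ge T$, the second bound follows. ■

**Corollary 2 (Nested tuning is unnecessary).** Let Assumption 1 hold for (4). Suppose that there is $\gamma\in\mathcal K_\infty$ with the following property. For all $\Delta>\delta>0$ there is $\rho>0$ such that (2) holds for $\mathcal H^\rho_\varepsilon$ along some sequence of vectors $\varepsilon\to0$, with $T$ allowed to depend on $\varepsilon$. Then $\mathcal A$ is robustly SGPAS. □

**Proof.** Use the hypothesis with $\delta/2$. Apply Corollary 1 with margin $\rho/2$ and $\eta=\min\{\rho/2,\delta/2,1\}$. Assumption 1 provides $R$ and $L$, and some term of the sequence lies in $\mathcal E$. We obtain (2) on all of $\mathcal E$, with $2\gamma$ and $\delta$. ■

Thus, a nested rule for selecting the ratios, in any order and with any dependence between them, can be replaced by independent upper bounds, provided that its robustness margin is uniform.

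The threshold (5) decreases exponentially with the number of fast states. This cannot be avoided.

**Theorem 3.** For every $n_2\ge1$ and for arbitrarily small $\eta>0$, there are a system (1) with $n_1=2$ and a set $\mathcal A$ that satisfy Assumption 1 and the following:

1. For $\gamma(r)=2r$, $\Delta=2$, $\delta=1$ and $\rho=0$, one can take $R=7$ and $L=6$ in Corollary 1.
2. With these $\gamma,\Delta,\delta$ and some $T$, estimate (2) holds for $\mathcal H^\eta_\varepsilon$ for all sufficiently small $\varepsilon$.
3. For $\varepsilon=8(16\eta)^{n_2+2}$, the system $\mathcal H_\varepsilon$ has unbounded solutions that start arbitrarily close to $\mathcal A$. □

**Proof.** See Appendix C. ■

The systems in this proof are purely discrete. We do not claim that the exponent is optimal in narrower classes, such as smooth differential equations.

## 3 Illustrative example

We revisit [9, Example 2], where stability is established for a long period between jumps. Here we allow any interval between $c\varepsilon$ and $1$, where $c>0$. Let $x_1=(u,v)$ and $x_2=(z,w)$, and consider

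$$
\begin{aligned}
&\dot u=0,\quad\dot v=1,\quad\varepsilon\dot z=u-z,\quad\varepsilon\dot w=-w &&\text{if } v,w\in[0,1],\\
&(u,v,z,w)^+=(z/2,\,0,\,2z,\,1) &&\text{if } v\in[0,1],\ w\in[0,e^{-c}].
\end{aligned}
$$

All jumps are slow. The small drift of $u$ in the original example is covered by the inflation. We claim that $\mathcal A=C\cap\{u=z=0\}$ is robustly SGPAS if and only if $c>\ln3$.

If jumps occur every $c\varepsilon$ time units, successive pre-jump values of $z$ have ratio $\frac12+\frac32e^{-c}$. This ratio is at least one when $c\le\ln3$, which proves necessity.

Let $c>\ln3$. Choose an even integer $m>0$ with $2^{1/m}e^{-c}<\frac13$, and put

$$p(w):=\Big(\frac{2}{1+(e^cw)^m}\Big)^{1/m}.$$

Then $p\ge1$ on $[0,e^{-c}]$, $p(1)<\frac13$, and $p+wp'>0$. With $Q:=p(w)^2(z-u)^2$, take

$$V=e^{-\lambda v}\big(u^4+(Q-\lambda u^2)_+^2\big),\qquad W=0,\qquad\lambda>0 .$$

At points of $C\setminus\mathcal A$ with $Q\ge\lambda u^2$, we have $z\ne u$ and

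$$\langle\nabla_2Q,f_2\rangle=-2p(p+wp')(z-u)^2<0 .$$

Where $Q\le\lambda u^2$, we have $\nabla_2V=0$. Compactness now gives (P1). Moreover, $\Lambda_0=-\lambda V$, and (P3) is clear.

It remains to check the jumps. For $\lambda=0$ and $x\in D_1$, we have $V(x)\ge u^4+(z-u)^4\ge z^4/8$, so

$$V(x^+)=\frac{1+81p(1)^4}{16}z^4\le\frac{1+81p(1)^4}{2}V(x).$$

The last factor is below one. By homogeneity in $(u,z)$ and compactness, the strict decrease persists for small $\lambda>0$. Theorem 1 proves the claim. The critical dwell time is therefore $\varepsilon\ln3$, and jumps need not occur near the boundary layer manifold.

## 4 Conclusion

For compact target sets, robust practical stability of a two-time-scale hybrid inclusion is equivalent to the existence of a Lyapunov pair, whatever the boundary layer does and however often the system jumps. For any number of time scales, a robust estimate at one point below an explicit threshold extends to all points below it. The Lyapunov characterization has been proved only for two time scales. Unbounded fast variables, which [9] permits, are not covered.

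## References

[1] Z. Artstein. Invariant measures of differential inclusions applied to singular perturbations. *J. Differential Equations*, 152:289–307, 1999.

[2] Z. Artstein and A. Vigodner. Singularly perturbed ordinary differential equations with dynamic limits. *Proc. Roy. Soc. Edinburgh A*, 126:541–569, 1996.

[3] G. Blankenship and G. C. Papanicolaou. Stability and control of stochastic systems with wide-band noise disturbances. I. *SIAM J. Appl. Math.*, 34, 1978.

[4] C. Cai, A. R. Teel, and R. Goebel. Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets. *IEEE Trans. Automat. Control*, 53, 2008.

[5] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations*, 149, 1998.

[6] M. F. Crisafulli and A. R. Teel. Two-timescale asymptotic simulations of hybrid inclusions with applications to stochastic hybrid optimization. arXiv:2604.03415, 2026.

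[7] R. Goebel, R. G. Sanfelice, and A. R. Teel. *Hybrid Dynamical Systems*. Princeton University Press, 2012.

[8] I. Haidar, Y. Chitour, J. Daafouz, P. Mason, and M. Sigalotti. Stability criteria for singularly perturbed impulsive linear switched systems. arXiv:2507.02446, 2025.

[9] S. Krilašević and S. Grammatico. Stability of singularly perturbed hybrid systems with restricted systems evolving on boundary layer manifolds. arXiv:2303.18238, 2023.

[10] S. Krilašević and S. Grammatico. A discrete-time averaging theorem and its application to zeroth-order Nash equilibrium seeking. arXiv:2302.04854, 2023.

[11] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 117, 2000.

[12] G. Osipenko. *Dynamical Systems, Graphs, and Algorithms*. Springer, 2007.

[13] J. I. Poveda and M. Abdelgalil. On composite Foster functions for a class of singularly perturbed stochastic hybrid inclusions: Theory and applications. arXiv:2512.22806, 2025.

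[14] J. B. Rejeb, I.-C. Morărescu, A. Girard, and J. Daafouz. Stability analysis of a general class of singularly perturbed linear hybrid systems. *Automatica*, 90, 2018.

[15] A. Saberi and H. Khalil. Quadratic-type Lyapunov functions for singularly perturbed systems. *IEEE Trans. Automat. Control*, 29, 1984.

[16] R. G. Sanfelice and A. R. Teel. On singular perturbations due to fast actuators in hybrid control systems. *Automatica*, 47, 2011.

[17] I. Subotić, D. Groß, M. Colombino, and F. Dörfler. A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems. arXiv:1911.08945, 2019.

[18] A. R. Teel, L. Moreau, and D. Nešić. A unified framework for input-to-state stability in systems with two time scales. *IEEE Trans. Automat. Control*, 48, 2003.

[19] W. Wang, A. R. Teel, and D. Nešić. Analysis for a class of singularly perturbed hybrid systems via averaging. *Automatica*, 48, 2012.

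[20] W. Wang, A. R. Teel, and D. Nešić. Averaging in singularly perturbed hybrid systems with hybrid boundary layer systems. *IEEE Conference on Decision and Control*, 2012.

## A Proof of Theorem 1

Statement 1 clearly implies statement 2. We prove that 3 implies 1, and that 2 implies the existence of a smooth pair.

### A.1 A Lyapunov pair implies robust stability

Choose $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\|x\|_{\mathcal A})\le V(x)\le\alpha_2(\|x\|_{\mathcal A})$. Given $\Delta>\delta>0$, put $b:=\alpha_2(\Delta)$ and $c:=\alpha_1(\delta)/2$.

By (P3) and Assumption 1, there is $a\in(0,c]$ such that, for small $\rho$ and $\varepsilon$, every jump of $\mathcal H^\rho_\varepsilon$ from $\{V\le a\}$ ends in $\{V\le c\}$. Otherwise, a limit of violating jumps would contradict (P3).

Let $K:=\{a\le V\le3b\}$. The graphs of the data over $K$ are compact, and limits of inflated graph points, as $\rho\to0$, belong to them. By (P2), there is $m>0$ such that $\Lambda_0,\Lambda_1,\Lambda_2\le-2m$ over $K$ for the $\rho$-inflated data, for all small $\rho$. By (P1), we may also assume that (3) holds with margin $2\rho$ on a compact neighborhood of $K$.

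Put $U:=V+\varepsilon W$, and let $x\in K$. During flows,

$$\dot U=\tfrac1\varepsilon\langle\nabla_2V,f_2\rangle+\Lambda_0+\varepsilon\langle\nabla_1W,f_1\rangle\le-2m+O(\varepsilon).$$

At a slow jump, $U(x^+)-U(x)\le-2m+O(\varepsilon)$.

At a fast jump, we have $g\in G_2^{2\rho}(x_1+\varepsilon g_1,x_2)$ for small $\varepsilon$. Thus (3) gives $V(x^+)\le V(x_1+\varepsilon g_1,x_2)$, and

$$U(x^+)-U(x)\le\varepsilon\Lambda_2+o(\varepsilon).$$

All error terms are uniform over $K$. For small $\varepsilon$, flows in $K$ and jumps from $K$ therefore decrease $U$ by at least $m$ per unit of weighted time. We may also assume that $\varepsilon|W|\le a/2$ on $\{V\le3b\}$ and on its jump images.

Consider a solution that starts at a level $V_0\in[a,b]$. As long as $V\ge a$, we have $V\le V_0+a\le2V_0<3b$, so the solution stays in $K$. Since $U\ge0$ on $K$, this lasts for weighted time less than $T:=2b/m$. After reaching $\{V\le a\}$, a solution can leave that set only by flowing through the level $a$ or by jumping into $\{V\le c\}$. It therefore satisfies $V\le2c$ from then on.

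Hence every solution with $V(\phi(0,0))\le b$ satisfies $V\le2\max\{V(\phi(0,0)),c\}$ at all times, and $V\le2c$ for $s\ge T$. This is (2) with $\gamma=\alpha_1^{-1}\circ(2\alpha_2)$.

### A.2 Construction of a pair on an annulus

Assume statement 2, with $\gamma(r)\ge r$ without loss of generality. Fix $r>0$ and set

$$b:=2\gamma(3r),\qquad\Delta:=b+2r,\qquad\delta:=r/2,\qquad\Omega:=\{\|x\|_{\mathcal A}\le b+r\}.$$

Define $\underline r$ by $2\gamma(2\underline r)=r/4$, so that $\underline r\le r/16$. Choose $0<\rho\le\min\{1,\underline r\}$ and $T$ such that (2) holds for $\mathcal H^{4\rho}_\varepsilon$ along a sequence $\varepsilon\to0$. Below, $\varepsilon$ belongs to this sequence. Put $\lambda:=(\ln2)/T$.

*The value function.* Let $\omega(x):=\|x\|_{\mathcal A}$ if $\|x\|_{\mathcal A}>\delta$, and $\omega(x):=0$ otherwise. Define

$$u_\varepsilon(x):=\min\Big\{2\gamma(\Delta),\ \sup e^{\lambda s(t,j)}\omega(\phi(t,j))\Big\}.$$

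The supremum is over all $\rho'<4\rho$, all solutions $\phi$ of $\mathcal H^{\rho'}_\varepsilon$ from $x$, and all $(t,j)\in\operatorname{dom}\phi$. If $\|x\|_{\mathcal A}\le\Delta$, estimate (2) bounds this supremum by $2\gamma(\|x\|_{\mathcal A})$. Hence, for all $x$,

$$\min\{2\gamma(\Delta),\omega(x)\}\le u_\varepsilon(x)\le2\gamma(\|x\|_{\mathcal A}).\tag{6}$$

Translating a solution of $\mathcal H_\varepsilon^{\rho'}$ by a constant vector $\zeta$ gives a solution of $\mathcal H_\varepsilon^{\rho'+\|\zeta\|}$. Since $\omega$ is lower semicontinuous, so is $u_\varepsilon$. In particular, it is measurable.

By concatenation, $u_\varepsilon$ does not increase along solutions of $\mathcal H^{3\rho}_\varepsilon$. If such a solution starts within distance $\Delta$ of $\mathcal A$, then also

$$u_\varepsilon(\phi(t,j))\le e^{-\lambda s(t,j)}u_\varepsilon(\phi(0,0)).$$

*Smoothing at a fixed radius.* Let $U_\varepsilon$ be the convolution of $u_\varepsilon$ with a smooth probability density supported in $\rho\mathbb B$, the same for all $\varepsilon$. Each derivative of $U_\varepsilon$ is bounded uniformly in $x$ and $\varepsilon$. By translation, $U_\varepsilon$ has both decrease properties along solutions of $\mathcal H^{2\rho}_\varepsilon$, the second for initial distances up to $\Delta-\rho$.

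Let $\lambda_x:=\lambda$ for $x\in\Omega$, and $\lambda_x:=0$ otherwise. Then

$$
\begin{aligned}
\langle\nabla_1U_\varepsilon(x),f_1\rangle+\tfrac1\varepsilon\langle\nabla_2U_\varepsilon(x),f_2\rangle&\le-\lambda_xU_\varepsilon(x), && f\in F^\rho(x),\\
U_\varepsilon(g)&\le e^{-\lambda_x}U_\varepsilon(x), && g\in G_1(x),\\
U_\varepsilon(x_1,g_2)&\le e^{-\varepsilon\lambda_x}U_\varepsilon(x_1-\varepsilon g_1,x_2), && g\in G_2^\rho(x),\ \varepsilon\|g_1\|\le\rho .
\end{aligned}\tag{7}
$$

For the first line, note that $t\mapsto x+t(f_1,f_2/\varepsilon)$ solves $\mathcal H^{2\rho}_\varepsilon$ for a short time. For the third, use the fast jump from $(x_1-\varepsilon g_1,x_2)$ to $(x_1,g_2)$.

*The limit.* Along a subsequence, $U_\varepsilon$ converges locally uniformly, with all derivatives, to a smooth function $\hat V$ with bounded derivatives. Multiply the first line of (7) by $\varepsilon$ and pass to the limit in all three lines. We find that $\hat V$ satisfies (3) at every $x$ with margin $\rho$, and that

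$$\hat V(g)\le e^{-\lambda_x}\hat V(x),\qquad g\in G_1(x).\tag{8}$$

Now consider the pair $(\hat V,U_\varepsilon/\varepsilon)$. The first line of (7), and a Taylor expansion of the third, give

$$\Lambda_0\le-\lambda\hat V+o(1),\qquad\Lambda_2\le-\lambda\hat V+o(1),$$

uniformly on the graphs over the compact set $\Omega$. Fix $\varepsilon$ so small that both right-hand sides are negative on $\Omega\cap\{\hat V\ge r/2\}$, and put $\hat W:=U_\varepsilon/\varepsilon$.

Finally, (6) and $\rho\le\underline r$ imply

$$
\begin{aligned}
\hat V(x)&\le r/4 &&\text{if }\|x\|_{\mathcal A}\le\underline r,\\
r/2<\hat V(x)&<b &&\text{if } r\le\|x\|_{\mathcal A}\le2r,\\
\hat V(x)&>b &&\text{if } x\notin\Omega .
\end{aligned}\tag{9}
$$

### A.3 Construction of a global pair

Let $\psi$ be smooth, equal to $0$ on $(-\infty,r/2]$ and to $1$ on $[b,\infty)$, with $\psi'>0$ in between. Let $\tilde\psi$ be smooth and zero on $(-\infty,r/4]$, with $\tilde\psi'\ge|\psi''|\sup|\hat W|$. Define

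$$V_r:=\psi(\hat V),\qquad W_r:=\psi'(\hat V)\hat W+\tilde\psi(\hat V).$$

Then $V_r$ satisfies (3) everywhere with margin $\rho$. Write $\Lambda_i^r$ and $\hat\Lambda_i$ for the quantities of the pairs $(V_r,W_r)$ and $(\hat V,\hat W)$. For flows,

$$\Lambda^r_0=\psi'(\hat V)\hat\Lambda_0+\big(\psi''(\hat V)\hat W+\tilde\psi'(\hat V)\big)\langle\nabla_2\hat V,f_2\rangle\le\psi'(\hat V)\hat\Lambda_0 .$$

For fast jumps, put $x':=(x_1,g_2)$ and $H(a):=\psi'(a)\hat W(x')+\tilde\psi(a)$. The function $H$ is nondecreasing and $\hat V(x')\le\hat V(x)$, so

$$\Lambda^r_2=\psi'(\hat V(x))\hat\Lambda_2+H(\hat V(x'))-H(\hat V(x))\le\psi'(\hat V(x))\hat\Lambda_2 .$$

By (8) and (9), all three $\Lambda^r_i$ are nonpositive on the graphs of the data, and negative when $r\le\|x\|_{\mathcal A}\le2r$. Moreover, $V_r=W_r=0$ when $\|x\|_{\mathcal A}\le\underline r$, and $V_r=1$ when $\|x\|_{\mathcal A}>b+r$. Note that $\underline r\to\infty$ as $r\to\infty$, and $b+r\to0$ as $r\to0$.

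Set

$$V:=\sum_{\nu\in\mathbb Z}c_\nu V_{2^\nu},\qquad W:=\sum_{\nu\in\mathbb Z}c_\nu W_{2^\nu}.$$

For $\nu\ge0$, take $c_\nu=1$. These terms form a locally finite sum. For $\nu<0$, take $c_\nu>0$ so small that the terms and their derivatives up to order $|\nu|$ are bounded by $2^{\nu}$.

Then $V$ and $W$ are smooth, and $V$ is radially unbounded and zero exactly on $\mathcal A$. Since the $\Lambda_i$ are linear in the pair, (P2) holds. No $V_r$ increases under the transitions in (P3), which proves (P3).

To verify (P1), fix a compact $K$ disjoint from $\mathcal A$. For small $r$, the function $V_r$ equals its maximum $1$ on $K$. For large $r$, it equals its minimum $0$ on $K$ and at all points $(x_1,g_2)$ with $x\in K$ and $g\in G_2^1(x)$. In both cases, (3) holds on $K$ with margin $1$. Only finitely many dyadic values of $r$ remain, and the smallest of their margins works for $V$. ■

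## B Proof of Theorem 2

We change one ratio at a time.

**Lemma 1.** Let $2\le i\le k$, $\eta\in(0,1]$, $R>0$, $L\ge1$ and $M:=\lceil2R/\eta\rceil^{d_i}$. Suppose that $\varepsilon$ and $\varepsilon'$ differ only in entry $i$, and that

$$\varepsilon_i,\ \varepsilon_i'\le\frac{\eta^2}{80(n+1)L^2M}.\tag{10}$$

For every $(R,L)$-bounded solution of $\mathcal H^\rho_\varepsilon$, there is an $(R+\eta,L+\eta)$-bounded solution of $\mathcal H^{\rho+\eta}_{\varepsilon'}$ that satisfies items 1 and 2 of Theorem 2 and $|s'-s|\le\frac\eta2(1+s)$. □

To deduce Theorem 2, apply the lemma for $i=2,\dots,k$, with $\eta/k$, $R+1$ and $L+1$ in place of $\eta$, $R$ and $L$. Condition (10) follows from (5). As the proof below shows, each application increases the actual bounds on states and rates by at most $\eta/k$, so $R+1$ and $L+1$ remain valid throughout. The inflations and the final errors add up to at most $\eta$. Each application multiplies $1+s$ by a factor within $\frac{\eta}{2k}$ of one, which gives item 3.

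It remains to prove the lemma. Call blocks and jump levels *slow* if their index is below $i$, and *fast* otherwise. Put $w:=\eta/(10L)$.

### B.1 Cutting and replaying a solution

Cut $\phi$ at its slow jumps. On each resulting stretch, measure time by $\theta:=s/\mu_i$. A fast jump advances $\theta$ by at most one. Divide the stretch into consecutive *pieces*, each ending at the first hybrid time at which $\theta$ has advanced by at least one. A piece $p$ has length $\ell_p\in[1,2]$, and there may be a leftover of length below one.

Let $h_p$ be the integral of the slow rates over $p$ with respect to $\theta$, where a jump contributes its rate times its increment of $\theta$. For $m<i$, the change of $x_m$ over $p$ is

$$\frac{\mu_{i-1}}{\mu_m}\,\varepsilon_i\,h_{p,m},\qquad\text{with }\frac{\mu_{i-1}}{\mu_m}\le1 .\tag{11}$$

The vector $a_p:=(\ell_p,h_p)$ has at most $n$ coordinates and norm at most $2L$.

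Given vectors $\zeta,\xi$ of norm at most $\eta$, we *replay* $p$ at the parameter $\varepsilon'$ as follows.

- Keep its parametrization by $\theta\in[0,\ell_p]$ and its jump levels.
- Add $(1-\theta/\ell_p)\zeta$ to the fast states.
- Drive the slow states, from any starting value, by the original rates plus $\xi$.

The ratios $\mu_m/\mu_i$ for $m\ge i$ are the same at $\varepsilon$ and $\varepsilon'$. For a fast block $m$, the replay changes $f_m$ by $-(\mu_m/\mu_i)\zeta_m/\ell_p$. At a jump of level $l>m$, it changes $g_m$ by the same amount. At a jump of level $l\le m$, it changes $g_m$ by the remaining offset. Each change has norm at most $\eta$.

Hence the replay solves $\mathcal H^{\rho+\eta}_{\varepsilon'}$, provided that its slow states stay within $\eta$ of the original ones. Its final fast state is exactly that of $p$.

### B.2 Analysis of a full window

Group the pieces of each stretch into *windows* of $\lceil w/\varepsilon_i\rceil$ consecutive pieces. For one window, let $a$ be the sum of its vectors $a_p$, and write $\varepsilon_ia=(\sigma,h)$. Since $\varepsilon_i\le w/2$, we have $w\le\sigma\le3w$.

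Partition $[-R,R]^{d_i}$ into $M$ cells of diameter at most $\eta$. Regard each piece of the window except the last as a directed edge, from the cell of its initial fast state to the cell of its final fast state. These edges form a walk.

Take any other walk on these edges with the same end cells, and append the last piece. The pieces of this sequence can be replayed consecutively, because each mismatch $\zeta$ has norm at most $\eta$. The replay has the same initial and final fast states as the window. We now choose such a walk.

By erasing loops, decompose the original walk into a path with fewer than $M$ edges and cycles with at most $M$ edges each. Then $a=a_0+a_c$, where $a_c$ is the sum over the cycles. The vector $a_0$ comes from the path and the last piece, so $\|a_0\|\le2LM$. By Carathéodory's theorem for cones,

$$\frac{\varepsilon_i}{\varepsilon_i'}\,a_c=\sum_{\nu=1}^{n'}\beta_\nu a^\nu,\qquad n'\le n,\quad\beta_\nu\ge0,$$

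where each $a^\nu$ is the sum over one of the cycles.

Choose a vertex on each selected cycle, and order these vertices by their first appearance in the original walk. The initial cell, these vertices and the final cell can be joined in this order by at most $n+1$ paths, each with fewer than $M$ edges. Follow these paths, traverse cycle $\nu$ exactly $\lfloor\beta_\nu\rfloor$ times at its chosen vertex, and append the last piece.

Let $a'$ be the sum for the new sequence, and write $\varepsilon_i'a'=(\sigma',h')$. The paths and the last piece contain at most $(n+1)M$ pieces. Rounding changes the sum by at most $2LnM$. Therefore, by (10),

$$\|\varepsilon_i'a'-\varepsilon_ia\|\le2LM\big(\varepsilon_i+(2n+1)\varepsilon_i'\big)\le\frac{\eta^2}{20L}=\frac{\eta w}{2}.\tag{12}$$

In particular, $w/2\le\sigma'\le7w/2$. Use the constant correction $\xi:=(h-h')/\sigma'$ on all pieces. By (12), $\|\xi\|\le\eta$. By (11), the replay has exactly the slow displacement of the original window.

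The original slow states stay within $3wL$ of their initial value, and the replayed ones within $\frac72w(L+\eta)\le7wL$. Any two of them thus differ by at most $10wL=\eta$. The replay is therefore a solution of $\mathcal H^{\rho+\eta}_{\varepsilon'}$ with the same initial and final states as the window. The two weighted times, $\mu_{i-1}\sigma$ and $\mu_{i-1}\sigma'$, differ by at most $\frac\eta2\mu_{i-1}\sigma$.

### B.3 Analysis of the slow jumps

At the end of a stretch, there remain fewer than $\lceil w/\varepsilon_i\rceil$ pieces and the leftover. Together they take weighted time at most $3w\mu_{i-1}$.

If any pieces remain, erase all loops and keep the last piece, which leaves at most $M$ pieces. Replay them with $\xi=0$, and then replay the leftover without corrections. This takes weighted time at most $(2M+1)\varepsilon_i'\mu_{i-1}\le w\mu_{i-1}$. The final fast state is exact. Throughout, the error in a slow block $m$ is at most

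$$4wL\,\frac{\mu_{i-1}}{\mu_m}\le\eta\,\frac{\mu_{i-1}}{\mu_m}\le\eta .$$

Suppose that a jump of level $l<i$ follows. The new pre-jump state is within $\eta$ of the original one. Keep $g_m$ for $m\ge l$. For $m<l$, cancel the error by changing $g_m$ by at most $\eta\mu_{i-1}/\mu_l\le\eta$. This jump is allowed in $\mathcal H^{\rho+\eta}_{\varepsilon'}$ and lands exactly at the original post-jump state.

The weighted time of this remainder changes by at most $3w\mu_{i-1}\le\frac\eta2\mu_l$, which is $\frac\eta2$ times the weight of the jump. If no jump follows, we are at the end of $\phi$, with state error at most $\eta$ and time error at most $\eta/2$.

Concatenating all parts gives $\phi'$, and summing the time errors gives $|s'-s|\le\frac\eta2(1+s)$. Every rate of $\phi'$ is within $\eta$ of a rate of $\phi$. Every nonfinal state of $\phi'$ is within $\eta$ of a nonfinal state of $\phi$. This proves Lemma 1 and Theorem 2. ■

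## C Proof of Theorem 3

Let $q$ be a positive multiple of $32$, and put $\eta:=1/(16q)$ and $M:=q^{n_2}$. Enumerate the grid $Z:=\{\frac1q,\frac2q,\dots,1\}^{n_2}$ as $p_0,\dots,p_{M-1}$, with indices modulo $M$. Let $x_1=(v,u)$ and $\mathcal A:=[0,2]\times\{0\}\times Z$. There are no flows.

On $D_1:=[1,2]\times\mathbb R\times Z$, the slow jump is

$$(v,u,x_2)^+=\big(0,\ (1-\tfrac1q)u,\ x_2\big).$$

On $D_2:=[0,1]\times\mathbb R\times Z$, the fast jumps from $x_2=p_m$ are as follows.

- If $m\ge2$, then $g_1=(1,(1-\frac1q)u)$ and $g_2=p_{m+1}$.
- If $m\in\{0,1\}$, then $g_1=(1,-\frac uq)$. The choice $g_2=p_m$ is always allowed. The choice $g_2=p_{m+1}$ is allowed when $qv\in[\frac m2,\frac m2+\frac14]+\mathbb Z$.

Thus, the fast state travels around a cycle with two gates, $p_0$ and $p_1$, which open alternately. Assumption 1 and item 1 are immediate.

### C.1 Stability for small parameters

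Consider $\mathcal H^\eta_\varepsilon$. The grid spacing is $16\eta$, so the grid point nearest to $x_2$ follows the rules above, with $v$ read up to an error $\eta$. Each fast jump increases $v$ by an amount between $(1-\eta)\varepsilon$ and $(1+\eta)\varepsilon$.

The opening intervals of the two gates remain disjoint after inflation. Between two passages through $p_1$, the state must pass through $p_0$. Hence, on any stretch without slow jumps, it passes through $p_1$ at most $q$ times, and at most $(q+1)M$ jumps have $m\ge2$.

Let $y:=(|u|-\frac18)_+$. A fast jump with $m\in\{0,1\}$ gives $|u^+|\le(1-\frac\varepsilon q)|u|+2\varepsilon\eta$. Since $2\eta=\frac1{8q}$, it does not increase $y$. A slow jump gives $|u^+|\le(1-\frac1q)|u|+2\eta$, hence $y^+\le(1-\frac1q)y$. Any other jump increases $y$ by at most $4\varepsilon$ while $|u|\le3$. Therefore, as long as $|u|\le3$,

$$y(t,j)\le(1-\tfrac1q)^{j_1}y(0,0)+4\varepsilon q(q+1)M .\tag{13}$$

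For small $\varepsilon$, the last term is at most $\frac14$. If $|u(0,0)|\le2$, induction shows that $|u|\le3$ always holds, and that

$$|u(t,j)|\le\max\{|u(0,0)|,\tfrac18\}+\tfrac14\le\max\{2|u(0,0)|,1\}.$$

Each stretch without slow jumps takes weighted time at most $2$, so $s\le3j_1+2$. By (13), $|u|\le1$ after a weighted time $T$ that depends only on $q$. After any jump, $(v,x_2)$ lies within $\eta$ of $[0,2]\times Z$. This proves item 2.

### C.2 Instability at the threshold

Let $\varepsilon=8/(q^2M)=8(16\eta)^{n_2+2}$. An increase of $v$ by $1/(4q)$ then takes exactly $qM/32\ge M$ fast jumps.

Start at $v=0$, $x_2=p_0$ and any $u\ne0$. Advance the fast state whenever this is allowed, and take the slow jump at $v=1$. The fast state completes one cycle each time $v$ increases by $1/q$. Before the slow jump, there are thus $q(M-2)$ jumps with $m\ge2$, and at most $1/\varepsilon$ other fast jumps.

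We use the bounds $\ln(1+\varepsilon(1-\frac1q))\ge\varepsilon/2$ and $\ln(1-a)\ge-\frac32a$ for $0\le a\le\frac1{32}$. Including the slow jump, $\ln|u|$ increases by at least

$$\frac{q(M-2)\varepsilon}{2}-\frac3q=\frac{1-8/M}{q}>0 .$$

After the slow jump, $(v,x_2)$ is again $(0,p_0)$. Repeating the construction gives an unbounded solution, which proves item 3. ■
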